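# The LIFO criss-cross type algorithm can cycle on positive semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csizmadia and Illés (2003) state that their criss-cross type algorithm with the last-in-first-out (LIFO) rule is finite for all linear complementarity problems with sufficient matrices, however ties are broken. We give a counterexample of order six with a positive semidefinite matrix. When ties are broken by the smallest index, the algorithm repeats 27 nondegenerate iterations forever.

We then determine how much of the statement can be retained. The algorithm is finite for sufficient matrices with at most two vanishing principal minors, and it can cycle with three. The same threshold holds for fifteen of the sixteen ways of distributing two consecutive counter values among the variables of an exchange pivot. The remaining way is finite for all sufficient matrices. It corresponds to neither order of performing the two pivots of the exchange.

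**Keywords:** linear complementarity problem, sufficient matrix, criss-cross algorithm, LIFO rule, cycling.

**Mathematics Subject Classification:** 90C33, 90C49.

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the *linear complementarity problem* (LCP) is the system

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u,\mathbf v\ge \mathbf 0,\qquad u_iv_i=0\quad(i=1,\dots,n).\tag{1}$$

Criss-cross algorithms move between complementary bases of (1). They remove a negative basic variable by a diagonal pivot when possible, and otherwise by an exchange pivot, which consists of two ordinary pivots. Their natural domain is the class of sufficient matrices of Cottle, Pang and Venkateswaran [4]. On this class the minimal index rule is finite, as den Hertog, Roos and Terlaky [9] proved.

Zhang [11] introduced criss-cross methods for linear programming that prefer the most recently moved variable (LIFO) or the most often selected variable (MOSV). Akkeleş, Balogh and Illés [1] considered these rules for convex quadratic programming. Csizmadia and Illés [5] asked for the widest class of matrices on which the rules remain finite. Their Theorem 3.7 asserts the finiteness of LIFO for all sufficient matrices.

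Our first aim is to show that this assertion fails already for positive semidefinite matrices (Theorem 3.1). In [5] the counter of a variable records the last ordinary pivot in which it moved. Performing the two pivots of an exchange in the opposite order does not help, since the algorithm can then cycle on a skew-symmetric matrix (Theorem 3.3).

Our second aim is to locate the boundary of finiteness. Exchange pivots are caused by vanishing principal minors, and sufficient matrices without such minors are $P$-matrices. We prove that the algorithm of [5] is finite for sufficient matrices with at most two vanishing principal minors, and that two cannot be replaced by three (Theorem 4.4). We also show that exactly one of the sixteen counter conventions, the one that updates pair by pair, is finite for all sufficient matrices (Theorem 4.3).

The closest later work is that of Csizmadia, Illés and Nagy [6], who treat finiteness for $\mathbf s$-monotone rules. We believe that the pair-by-pair update is the one used there. We claim no novelty for its finiteness or for that of MOSV, and include short proofs because they follow from a lemma that we need anyway. The new results are the examples, the necessity of this update, and the threshold. Our statements about [5] concern the 2003 report. We make no claim about its other versions or about the proofs in [1, 11].

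The finiteness proofs use the comparison of almost terminal tableaus found in [5, 9]. The three-pair core of the examples is modelled on the cyclic cube of Stickney and Watson [10]. Closing a cycle by a symmetry of the data is a familiar device from the simplex method; see [8].

We use the following notation.

| Symbol | Meaning |
|---|---|
| pair $i$ | the variables $u_i$ and $v_i$ |
| $M_{SS}$ | the principal submatrix on $S$, with $\det M_{\emptyset\emptyset}=1$ |
| $B$ | a complementary basis, given as the set of pairs whose $u$-variable is basic; thus $\det M_{BB}\ne0$ |
| $\beta_i,\ \nu_i$ | the basic and the nonbasic variable of pair $i$ |
| $\boldsymbol\beta=\bar{\mathbf q}+T\boldsymbol\nu$ | the tableau of $B$; the matrix $\bar M$ of [5] is $-T$ |
| $z(\xi)$ | the coordinate of $\mathbf z\in\mathbb R^{2n}$ belonging to the variable $\xi$ |
| $\triangle$ | symmetric difference |

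## 2 Sufficient matrices

**Definition 2.1.** A matrix $M$ is *column sufficient* if, whenever $u_i(M\mathbf u)_i\le0$ for all $i$, all these products are zero. It is *sufficient* if both $M$ and $M^T$ are column sufficient.

We call $M$ *positive semidefinite* if $\mathbf u^TM\mathbf u\ge0$ for all $\mathbf u$; symmetry is not required. Such matrices are sufficient. A set $S$ of pairs is *singular* if $\det M_{SS}=0$.

We need the following standard facts [2, 3, 4, 9].

**Lemma 2.1.** *Let $T$ be the tableau matrix of a complementary basis $B$.*

*(a) For every set $X$ of pairs, $\det T_{XX}=\det M_{SS}/\det M_{BB}$, where $S=B\triangle X$.*

*(b) If $M$ is sufficient, positive semidefinite or skew-symmetric, then $T$ has the same property.*

*(c) If $M$ is sufficient, then $T_{kk}\ge0$ for all $k$. If moreover $T_{kk}=0$, then for every $i$ the entries $T_{ki}$ and $T_{ik}$ are both zero or have opposite signs.*

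After renaming the variables, any tableau is itself a problem of the form (1). By (a) and (b), this preserves the matrix classes above and the number of vanishing principal minors. We may therefore start our examples from any complementary basis.

## 3 Cycling of the criss-cross type algorithm

### 3.1 The algorithm and its counters

Each variable $\xi$ has a counter $s(\xi)$. Initially all counters are zero, $B=\emptyset$ and $r=1$. For a sufficient matrix, an iteration of the algorithm of [5] is as follows.

1. Call a pair $i$ *infeasible* if $\bar q_i<0$. If there is none, stop with a solution. Otherwise choose an infeasible pair $k$ with $s(\beta_k)$ maximal. This is the *active* pair.
2. If $T_{kk}>0$, make a *diagonal pivot*: replace $B$ by $B\triangle\{k\}$, give both variables of $k$ the counter $r$, and increase $r$ by one.
3. If $T_{kk}=0$, call a pair $i$ a *candidate* if $T_{ki}>0$. If there is none, stop: (1) has no solution. Otherwise choose a candidate $l$ with $s(\nu_l)$ maximal. This is the *passive* pair. Make an *exchange pivot*: replace $B$ by $B\triangle\{k,l\}$, update the four counters, and increase $r$ by two.

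Ties are broken arbitrarily. The active and the passive pair are said to *move*. The algorithm is *finite for $M$* if it stops for every $\mathbf q$ and every choice of ties.

A *convention* fixes, for each of the four variables in step 3, whether it receives $r$ or $r+1$. There are sixteen conventions. We name three of them, denoting the variables by their roles before the exchange.

| Convention | $\beta_k$ | $\nu_k$ | $\beta_l$ | $\nu_l$ |
|---|---|---|---|---|
| chronological | $r$ | $r+1$ | $r+1$ | $r$ |
| reversed | $r+1$ | $r$ | $r$ | $r+1$ |
| pairwise | $r$ | $r$ | $r+1$ | $r+1$ |

The chronological convention records a pivot at $(k,l)$ followed by a pivot at $(l,k)$. It is the one displayed in cases 2 and 3 of [5, Section 3.3]. The reversed convention records the opposite order.

Every convention except the pairwise one assigns new counters satisfying at least one of

$$s(\nu_k)\ge s(\nu_l),\tag{2}$$

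$$s(\beta_k)\ge s(\beta_l).\tag{3}$$

The chronological convention satisfies (2), and the reversed one satisfies (3). We show that either inequality permits cycling.

### 3.2 A positive semidefinite example

Take six pairs $a_i=(u_i,v_i)$ and $b_i=(y_i,x_i)$, with subscripts modulo 3, and the equations

$$\begin{aligned}
v_i&=9+u_{i-1}-u_{i+1}-y_{i-1}-8y_{i+1},\\
x_i&=71+8u_{i-1}+u_{i+1}+y_i+8y_{i-1}-8y_{i+1}.
\end{aligned}\tag{4}$$

Here $(\mathbf u,\mathbf y)$ and $(\mathbf v,\mathbf x)$ play the roles of $\mathbf u$ and $\mathbf v$ in (1). The data are

$$M=\begin{pmatrix}
0&-1&1&0&-8&-1\\
1&0&-1&-1&0&-8\\
-1&1&0&-8&-1&0\\
0&1&8&1&-8&8\\
8&0&1&8&1&-8\\
1&8&0&-8&8&1
\end{pmatrix},\qquad
\mathbf q=\begin{pmatrix}9\\9\\9\\71\\71\\71\end{pmatrix}.$$

The symmetric part of $M$ is $\operatorname{diag}(0,0,0,1,1,1)$, so $M$ is positive semidefinite. The problem is solvable because $\mathbf q>\mathbf 0$. It is invariant under the *shift* $i\mapsto i+1$.

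**Theorem 3.1.** *Under any convention satisfying (2), the algorithm has an infinite run on (4) from the basis $\{a_0,a_1,b_1\}$ with zero counters. The run returns to this basis after every 27 iterations, and no basic variable is ever zero.*

*Under the chronological convention, this run is obtained by numbering the pairs in the order $b_1,b_0,a_2,b_2,a_1,a_0$ and breaking ties by the smallest index.*

**Proof.** The following table lists ten bases, their determinants, and the value of the basic variable of each pair. The decimals are exact. Each solution is checked by substitution into (4).

| Line | $B$ | $\det M_{BB}$ | $a_0$ | $a_1$ | $a_2$ | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $a_0a_1b_1$ | 1 | −9 | 1 | 18 | 64 | 1 | 78 |
| 2 | $a_1b_0b_1$ | 1 | 2377 | −1224 | −1144 | 9 | −143 | −10937 |
| 3 | $a_1b_0$ | 1 | 89 | −80 | −143 | 9 | 143 | −641 |
| 4 | $a_1a_2b_0$ | 1 | 1233 | −1081 | 143 | −134 | −858 | −7505 |
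| 5 | $a_1a_2b_0b_1$ | 50 | −2.52 | −102.88 | 22.88 | −13.88 | 17.16 | −503.72 |
| 6 | $a_0a_1a_2b_0b_1$ | 162 | 7/9 | −992/9 | 223/9 | −15 | 18 | −546 |
| 7 | $a_0a_1a_2b_1$ | 81 | −83/9 | −137/9 | −2/9 | 30 | 3 | −36 |
| 8 | $a_1a_2b_1$ | 1 | 747 | −89 | 9 | 694 | −80 | −1281 |
| 9 | $a_1a_2$ | 1 | 27 | −9 | 9 | 134 | 80 | −1 |
| 10 | $a_1a_2b_2$ | 1 | 18 | −9 | 1 | 78 | 64 | 1 |

Call a state *ready* if its basis is that of line 1, the two variables of each pair have a common counter, and

$$s(b_1)\ge s(b_0)\ge s(a_2)\ge s(b_2)\ge s(a_1)\ge s(a_0).$$

The initial state is ready. In a ready state only $a_0$ is infeasible, and its tableau row is

$$u_0=-9+v_1+u_2+y_0+8y_2.\tag{5}$$

The diagonal entry is zero, and the candidates are $a_1,a_2,b_0,b_2$. Among them $b_0$ has a maximal counter, so we exchange $a_0$ and $b_0$. By (2), the new basic variable of $a_0$ has a counter at least as large as that of $b_0$.

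The next table continues the run. Its second column lists the pairs in nonincreasing order of the counters of their basic variables.

| Line | Order | Infeasible pairs | Moving pairs |
|---|---|---|---|
| 1 | $b_1\,b_0\,a_2\,b_2\,a_1\,a_0$ | $a_0$ | $a_0,b_0$ |
| 2 | $a_0\,b_0\,b_1\,a_2\,b_2\,a_1$ | $b_1,a_2,b_2,a_1$ | $b_1$ |
| 3 | $b_1\,a_0\,b_0\,a_2\,b_2\,a_1$ | $a_2,b_2,a_1$ | $a_2$ |
| 4 | $a_2\,b_1\,a_0\,b_0\,b_2\,a_1$ | $b_1,b_0,b_2,a_1$ | $b_1$ |
| 5 | $b_1\,a_2\,a_0\,b_0\,b_2\,a_1$ | $a_0,b_0,b_2,a_1$ | $a_0$ |
| 6 | $a_0\,b_1\,a_2\,b_0\,b_2\,a_1$ | $b_0,b_2,a_1$ | $b_0$ |
| 7 | $b_0\,a_0\,b_1\,a_2\,b_2\,a_1$ | $a_0,a_2,b_2,a_1$ | $a_0$ |
| 8 | $a_0\,b_0\,b_1\,a_2\,b_2\,a_1$ | $b_1,b_2,a_1$ | $b_1$ |
| 9 | $b_1\,a_0\,b_0\,a_2\,b_2\,a_1$ | $b_2,a_1$ | $b_2$ |
| 10 | $b_2\,b_1\,a_0\,b_0\,a_2\,a_1$ | $a_1$ | |

In lines 2–9 the moving pair is the first infeasible pair of the order. Its diagonal entry is the ratio of two consecutive determinants in the first table, by Lemma 2.1(a). This ratio is positive, so the pivot is diagonal, and it brings the pair to the front of the order.

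In these nine iterations $a_1$ does not move, and the last move of every other pair is diagonal. Hence the two variables of each pair again have a common counter, and line 10 is the shift of a ready state. By symmetry the argument repeats forever, and three rounds restore the basis.

Under the chronological convention, (2) is strict. Ties then occur only in lines 1, 2, 3 and 9 of the first round, among 4, 4, 3 and 2 pairs respectively. The stated numbering resolves them as in the table. □

Thus Theorem 3.7 of [5] is false. The gap is in its Lemma 3.5, which compares the basis before a move of a pair $p$ with the basis before its next move. The proof assumes that an infeasible variable with a smaller counter than that of $p$ has not moved between these bases. This overlooks the passive partner of $p$. Lines 1 and 5 exhibit the omitted case, with $p=a_0$ and partner $b_0$.

The modified algorithm of [5, Section 4] selects pivots by the same rule. It adds only tests that produce a certificate of non-sufficiency. These cannot succeed on (4), so it cycles as well. The EP theorem of Fukuda, Namiki and Tamura [7] has an independent proof and is not affected.

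Since no basic value is zero, the cycle survives every sufficiently small perturbation of $\mathbf q$. Random tie-breaking does not prevent cycling either.

**Corollary 3.2.** *For every $N\ge1$ there is a solvable positive semidefinite LCP of order $6N$ on which the algorithm, with the chronological convention and uniformly random tie-breaking, stops with probability at most $(95/96)^N$.*

**Proof.** Take the direct sum of $N$ copies of the starting tableau. Each iteration takes place in one block and is a legal iteration for that block. A uniform choice among tied pairs can be made by first choosing a block with the appropriate probability, and then choosing uniformly within it. Use an independent source of randomness for each block.

Each source produces the infinite run with probability $1/(4\cdot4\cdot3\cdot2)=1/96$. The algorithm can stop only when every block is solved. □

### 3.3 The reversed order of the pivots

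For $\gamma\in\{1,2\}$, consider three pairs with the equations

$$v_i=1+\gamma u_{i-1}-u_{i+1}\qquad(i \bmod 3).\tag{6}$$

**Theorem 3.3.** *Under any convention satisfying (3), the algorithm has an infinite run on (6) from the basis $\{0,1\}$ with zero counters. For $\gamma=1$ the matrix is skew-symmetric. For $\gamma=2$ it is sufficient and has exactly three vanishing principal minors.*

**Proof.** In the basis $\{0,1\}$ the values of $u_1$ and $v_2$ are $1$ and $1+\gamma+1/\gamma$. The remaining row is

$$\gamma u_0=-1+v_1+u_2 .$$

So pair 0 is active, and the candidates are 1 and 2. If $s(u_2)\ge s(v_1)$, as it is initially, we may choose pair 2. Then $u_0$ and $v_2$ leave the basis, and (3) gives $s(u_0)\ge s(v_2)$. The new basis $\{1,2\}$ and this inequality are the shifts of the previous ones, so the run continues forever.

Skew-symmetry for $\gamma=1$ is clear. For $\gamma=2$, the principal minors of orders one, two and three equal $0$, $2$ and $7$.

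To prove column sufficiency for $\gamma=2$, put $c_i=u_{i-1}u_i$. Then $u_i(M\mathbf u)_i=2c_i-c_{i+1}$. If these three numbers are nonpositive, then $8c_i\le c_i$, so every $c_i\le0$. Since $c_0c_1c_2$ is a square, some $c_i$ is zero. The inequalities $2c_i\le c_{i+1}\le0$ now force all three to vanish. The transpose is the same matrix with reversed subscripts, so $M$ is sufficient. □

### 3.4 Three vanishing principal minors

The matrix of (4) has more than three vanishing principal minors. We now remove those that the cycle does not use.

**Theorem 3.4.** *Under any convention satisfying (2), the algorithm has an infinite run on an LCP of order six whose matrix is positive semidefinite and has exactly three vanishing principal minors.*

**Proof.** In (4), substitute $\mathbf y+\varepsilon\mathbf u$ for $\mathbf y$ and $\mathbf v-\varepsilon\mathbf x$ for $\mathbf v$, where $0<\varepsilon<1$. The new data are

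$$M_\varepsilon=P^TMP,\qquad \mathbf q_\varepsilon=P^T\mathbf q,\qquad P=\begin{pmatrix}I&0\\ \varepsilon I&I\end{pmatrix}.$$

They are shift invariant, and the quadratic form of $M_\varepsilon$ is $\|\mathbf y+\varepsilon\mathbf u\|^2$.

For small $\varepsilon$, all determinants and basic values in the proof of Theorem 3.1 keep their signs. Row (5) becomes

$$(1-\varepsilon)u_0=-9+v_1+(1+8\varepsilon)u_2+y_0+8y_2-\varepsilon x_1 .$$

Its diagonal entry is still zero, and its candidates are unchanged. Hence the same infinite run exists.

A set $S$ is singular exactly when there is a nonzero vector $(\mathbf u,\mathbf y)$ supported on $S$ whose image $(\mathbf v,\mathbf x)$ under $M_\varepsilon$ vanishes on $S$. The quadratic form is zero on such a vector. Thus $\mathbf y=-\varepsilon\mathbf u$, and

$$x_i=8u_{i-1}+u_{i+1},\qquad v_i=u_{i-1}-u_{i+1}+\varepsilon x_i .$$

If $u_i\ne0$, then $a_i,b_i\in S$. This gives $x_i=v_i=0$, and hence $u_{i-1}=u_{i+1}=0$. Up to shift and scaling we therefore have

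$$\mathbf u=(0,1,0),\qquad \mathbf x=(1,0,8),\qquad \mathbf v=(\varepsilon-1,\,0,\,1+8\varepsilon).$$

This vector satisfies the condition precisely for $S=\{a_1,b_1\}$. So the singular sets are the three sets $\{a_i,b_i\}$. □

## 4 The limits of finiteness

Throughout this section $M$ is sufficient. No nondegeneracy is assumed. We also consider the MOSV rule, which makes the same selections but increases the counter of each moving variable by one.

### 4.1 Auxiliary lemmas

A pair $i$ *outranks* a pair $p$ in an iteration if $s(\beta_i)>s(\beta_p)$ and $s(\nu_i)>s(\nu_p)$ at its start. If $p$ is active, every pair that outranks it is feasible. If $p$ is passive, no pair that outranks it is a candidate.

Let $H$ be a set of pairs. A move of $p$ is a *last resort in $H$* in either of two cases: $p$ is active and no other pair of $H$ is infeasible, or $p$ is passive and no other pair of $H$ is a candidate.

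**Lemma 4.1.** *Let $p$ move in iterations $t<t'$ and in none between them. Let $H$ contain all pairs that move in iterations $t,\dots,t'$. Then the following cannot all hold:*

*(i) the move of $p$ in iteration $t$ is a last resort in $H$;*

*(ii) every pair that moves strictly between $t$ and $t'$ outranks $p$ in iteration $t'$;*

*(iii) if $p$ is the active pair of an exchange in iteration $t$, then its partner outranks $p$ in iteration $t'$.*

**Proof.** Suppose that all three hold. Unprimed symbols refer to the start of iteration $t$, and primed symbols to the start of iteration $t'$. The active pairs are $k$ and $k'$. Note that $\beta'_p=\nu_p$ and $\nu'_p=\beta_p$.

*Case 1: $p$ is active in iteration $t$.* Let $\mathbf z$ be the basic solution at $t$. By (i), it is nonnegative on the pairs of $H\setminus\{p\}$. Put $D=(B\triangle B')\setminus\{p\}$. Then $D\subseteq H$, and by (ii) and (iii) all pairs of $D$ outrank $p$ at $t'$.

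Suppose that $p$ is active at $t'$, and let $\mathbf z'$ be the basic solution there. The vector $\mathbf z-\mathbf z'$ solves $-M\mathbf u+\mathbf v=\mathbf 0$. The product of its two coordinates in pair $i$ is $-\bar q_i\bar q'_i$ for $i\in D\cup\{p\}$, and zero otherwise. This product is nonpositive on $D$ and negative for $p$, which contradicts column sufficiency.

Suppose instead that $p$ is passive at $t'$. Then $T'_{k'p}>0$, and $T'_{k'i}\le0$ for $i\in D$. Substituting $\mathbf z$ into row $k'$ of the later tableau gives

$$z(\beta'_{k'})=\bar q'_{k'}+T'_{k'p}\,\bar q_p+\sum_{i\in D}T'_{k'i}\,\bar q_i<0 .$$

This is impossible, since $k'\in H\setminus\{p\}$.

*Case 2: $p$ is passive in iteration $t$.* We define a solution $\mathbf z'$ of $-M\mathbf u+\mathbf v=\lambda\mathbf q$. If $p$ is active at $t'$, take the basic solution at $t'$, with $\lambda=1$. Otherwise take $\lambda=0$, put $z'(\nu'_{k'})=1$, and set the other nonbasic variables to zero. In the latter case $z'(\beta'_i)=T'_{ik'}$, which by Lemma 2.1(c) is negative exactly for the candidates.

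Let $A$ consist of the pairs that move strictly between $t$ and $t'$, together with $k'$ if $k'\ne p$. For either choice of $\mathbf z'$, the definition and (ii) give

- $z'(\nu_p)<0$;
- $\mathbf z'$ is nonnegative on both variables of every pair of $A$;
- $z'(\nu'_i)=0$ for every $i\notin A$.

Substitute $\mathbf z'$ into row $k$ of the earlier tableau, where $T_{kk}=0$:

$$z'(\beta_k)=\lambda\bar q_k+T_{kp}\,z'(\nu_p)+\sum_{i\ne k,p}T_{ki}\,z'(\nu_i).$$

The first term on the right is nonpositive and the second is negative. A summand with $i\in A$ is nonpositive by (i). A summand with $i\notin A$ is zero, because then $\nu_i=\nu'_i$. Hence $z'(\beta_k)<0$.

But $z'(\beta_k)\ge0$ if $k\in A$. If $k\notin A$, then $\beta_k=\nu'_k$ and $z'(\beta_k)=0$. This is a contradiction. □

A *segment* is a nonempty, possibly infinite, sequence of consecutive iterations. Consider the last iteration in which some pair makes its first move within the segment. That pair is the *latecomer* of the segment. If two pairs make their first move in this iteration, we take the passive one.

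**Lemma 4.2.** *Use the LIFO rule with any convention. Let $H$ be the set of pairs that move in a segment, and let $p$ be its latecomer. Then the first move of $p$ in the segment is a last resort in $H$. If $p$ moves again in the segment, then in that first move it is the active pair of an exchange, and the convention is not the pairwise one.*

**Proof.** Before the first move of $p$, every other pair of $H$ has moved in the segment, except possibly the active partner of a passive $p$. All the pairs that have moved outrank $p$. The exceptional pair is not a candidate, since its diagonal entry is zero. This proves the first claim.

Apply Lemma 4.1 to the first two moves of $p$. Condition (ii) holds under every LIFO convention, so (iii) must fail. Thus $p$ was the active pair of an exchange, and its partner does not outrank it at its next move. Under the pairwise convention the partner would outrank it. □

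### 4.2 Finiteness for all sufficient matrices

**Theorem 4.3.** *The LIFO algorithm is finite for all sufficient matrices if and only if it uses the pairwise convention. The same equivalence holds for positive semidefinite matrices. With the pairwise convention, and also with the MOSV rule, at most $2^n-1$ diagonal and exchange pivots are made on any sufficient LCP of order $n$.*

**Proof.** Every other convention satisfies (2) or (3). It therefore permits cycling on a positive semidefinite problem, by Theorem 3.1 or by Theorem 3.3 with $\gamma=1$.

For the pairwise convention we prove, by induction on $m$, that a finite segment in which at most $m$ pairs move has at most $2^m-1$ iterations. For $m=0$ there is nothing to prove. By Lemma 4.2 the latecomer moves exactly once. At most $m-1$ pairs move before its iteration, and at most $m-1$ after it. The length is thus at most $2(2^{m-1}-1)+1=2^m-1$.

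For MOSV it again suffices to find a pair that moves exactly once in the segment. Here both variables of a pair have the same counter. Let $H$ be the set of moving pairs, and let $c$ be their smallest counter at the start of the segment. Among the pairs of $H$ with counter $c$, let $p$ be the last to make its first move, taking the passive one if there are two.

Just before this move, all other pairs of $H$ have counters at least $c+1$, except possibly the active partner of a passive $p$. So (i) of Lemma 4.1 holds. After the move, $p$ has counter $c+1$, and every pair of $H$ has counter at least $c+1$. A passive partner of $p$ has counter at least $c+2$, as does any pair after a further move. A second move of $p$ would therefore satisfy (ii) and (iii), contrary to Lemma 4.1. □

The repair can also be made without changing the counters of [5]. It suffices to rank the infeasible pairs in step 1 by $s(\nu_i)$ instead of $s(\beta_i)$. Indeed, the chronological counters of the nonbasic variables coincide with the pairwise counters.

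### 4.3 Matrices with few vanishing principal minors

**Theorem 4.4.** *Fix any convention other than the pairwise one, for example that of [5]. The LIFO algorithm is finite for all sufficient matrices with at most $d$ vanishing principal minors if and only if $d\le2$.*

**Proof.** For $d\ge3$, Theorem 3.4 and Theorem 3.3 with $\gamma=2$ give infinite runs.

Suppose now that there are at most two singular sets and that some run is infinite. Let $H$ be the set of pairs that move infinitely often. Discard an initial part of the run so that only pairs of $H$ move.

Let $p_1$ be the latecomer of the remaining run, with first move in iteration $t_1$. For $j=1,2$, let $p_{j+1}$ be the latecomer of the infinite segment beginning with $t_j$, with first move in iteration $t_{j+1}$. Let $B_j$ be the basis at the start of iteration $t_j$.

Each $p_j$ moves again. By Lemma 4.2, it is the only infeasible pair of $H$ in $B_j$, and it is the active pair of an exchange. Lemma 2.1(a) shows that

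$$S_j=B_j\triangle\{p_j\}\qquad(j=1,2,3)$$

is singular.

We have $t_{j+1}>t_j$, since otherwise $p_{j+1}$ would be the passive pair of iteration $t_j$. Hence $p_{j+1}\ne p_j$, and $B_j$ and $B_{j+1}$ agree at $p_{j+1}$. It follows that $S_j$ and $S_{j+1}$ differ at $p_{j+1}$. As there are at most two singular sets, $S_3=S_1$.

Consequently $S_3$ and $S_2$ differ at $p_2$, which means that $B_3$ and $B_2$ agree at $p_2$. They also agree at $p_3$. So every pair on which they differ lies in $H\setminus\{p_2,p_3\}$ and is feasible in both bases.

Let $\mathbf w$ be the difference of their basic solutions. It solves $-M\mathbf u+\mathbf v=\mathbf 0$. It is nonzero, because $p_2$ is infeasible in $B_2$ and feasible in $B_3$. The product of its two coordinates is zero in a pair where the bases agree, and nonpositive in a pair where they differ. By column sufficiency all these products vanish.

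We can therefore select one variable from each pair so that $\mathbf w$ vanishes on all unselected variables. At $p_2$ and $p_3$ we select the common basic variable. The selected columns of $[-M,I]$ are linearly dependent, so the set $S$ of pairs whose $u$-variable is selected is singular. But $S$ differs from $S_2$ at $p_2$ and from $S_3$ at $p_3$. Thus $S$, $S_2$ and $S_3$ are three distinct singular sets, a contradiction. □

## 5 Summary

The LIFO criss-cross type algorithm of [5] can cycle on a solvable positive semidefinite problem of order six. Among sufficient matrices, its finiteness is guaranteed with up to two vanishing principal minors, but not with three. Of the sixteen counter conventions, only the pairwise one is finite on the whole class. The MOSV rule needs no correction.

We have not settled whether the chronological convention can cycle on the bisymmetric matrices of convex quadratic programming. We also leave open whether there is a sufficient problem on which it cycles for every choice of ties.

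## References

[1] A. A. Akkeleş, L. Balogh and T. Illés, *New variants of the criss-cross method for linearly constrained convex quadratic programming*, European Journal of Operational Research 157:74–86 (2004).

[2] R. W. Cottle, *The principal pivoting method revisited*, Mathematical Programming 48:369–385 (1990).

[3] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[4] R. W. Cottle, J.-S. Pang and V. Venkateswaran, *Sufficient matrices and the linear complementarity problem*, Linear Algebra and its Applications 114/115:231–249 (1989).

[5] Zs. Csizmadia and T. Illés, *New criss-cross type algorithms for linear complementarity problems with sufficient matrices*, Operations Research Report 2003-01, Eötvös Loránd University (2003).

[6] Zs. Csizmadia, T. Illés and A. Nagy, *The s-monotone index selection rule for criss-cross algorithms of linear complementarity problems*, Optimization Online, preprint 3791 (2013).

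[7] K. Fukuda, M. Namiki and A. Tamura, *EP theorems and linear complementarity problems*, Discrete Applied Mathematics 84:107–119 (1998).

[8] J. A. J. Hall and K. I. M. McKinnon, *The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling*, Mathematical Programming 100:133–150 (2004).

[9] D. den Hertog, C. Roos and T. Terlaky, *The linear complementarity problem, sufficient matrices, and the criss-cross method*, Linear Algebra and its Applications 187:1–14 (1993).

[10] A. Stickney and L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Mathematics of Operations Research 3:322–333 (1978).

[11] S. Zhang, *New variants of finite criss-cross pivot algorithms for linear programming*, Econometric Institute Report 9707/A, Erasmus University Rotterdam (1997).
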